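\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{On persistently exciting impulses for flat systems:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alsalti, Lopez and M\"uller state that certain impulses, applied from rest to a single-input single-output flat system of dimension $n$, make the powers of its input and transformed state collectively persistently exciting of any order $L$. We show that this statement is false for every $L\geq2$, and we prove it for $L=1$ by counting the roots of one polynomial. The same short argument gives two corrected statements for all $L$. For the original experiments and powers up to degree $t$, the best rank that can be guaranteed over all such systems is $t(L+n)$. The stated rank $t(n+1)L$ is attained if the impulses are delayed and every $(n+1)$-th sample of the basis functions is retained.
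\end{abstract}

\section{Introduction}
Many methods of data-driven control assume that a Hankel matrix of measured data has full row rank, a property known as persistence of excitation (PE) \cite{Willems05}. For linear time-invariant (LTI) systems, this is a condition on the input alone. For nonlinear systems, it is often imposed on basis functions of the input and the state \cite{Alsalti21,DePersis23}, and so it depends on the unknown dynamics.

Alsalti, Lopez and M\"uller \cite{ALM23} proposed to enforce such conditions in advance by means of impulses. Their results for LTI and Hammerstein systems have very short proofs, and the LTI result is reproved and applied in \cite{Wang26}. Their development culminates in \cite[Thm.~6]{ALM23}, an explicit design for single-input single-output (SISO) flat systems with monomial basis functions. Its proof computes the states reached in all experiments, splits the resulting matrix into submatrices, applies a Vandermonde lemma to each, and shows that their column spaces are independent. It then invokes a theorem on locally reachable systems \cite[Thm.~5]{ALM23}. We know of no other proof and of no earlier correction.

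This note simplifies that proof. The theorem cannot be proved in its stated generality, because it is false for every order $L\geq2$ (Proposition~\ref{prop_false}). We prove the remaining case $L=1$ with no additional hypothesis, as part of a sharp rank bound for all $L$ (Theorem~\ref{thm_original}). We then obtain the stated rank for all $L$, with the same systems, amplitudes and basis functions, by delaying the impulses and subsampling the data (Theorem~\ref{thm_subsampled}). Both theorems follow directly from one root count (Lemma~\ref{lem_roots}).

The impulse design, and the use of distinct amplitudes together with the delay of the output, are due to \cite{ALM23}. Matching the number of input levels to the polynomial degree is classical in Volterra identification \cite{Nowak94,Kayran05}. It is also standard to read the left kernel of a monomial data matrix as a space of polynomials that vanish on the data. In particular, \cite{Sasfi26} uses this viewpoint to account for the rank deficiency that system equations force on such matrices.

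Section~\ref{sec_prel} fixes notation, and Section~\ref{sec_ham} recalls the LTI and Hammerstein cases. Section~\ref{sec_flat} treats flat systems. Section~\ref{sec_ex} gives an example, and Section~\ref{sec_conc} concludes.

\section{Notation and Preliminaries}\label{sec_prel}
We write $\Z_{[a,b]}=\{a,\ldots,b\}$, $e_i$ for the standard unit vectors, and $\otimes$ for the Kronecker product. Tuples are read as column vectors, and $z_{[a,b]}=(z_a,\ldots,z_b)$. The Hankel matrix of depth $L$ of $\{z_k\}_{k=0}^{N-1}$ is
\[
\mathscr{H}_L(z)=\begin{bmatrix}z_{[0,L-1]}&z_{[1,L]}&\cdots&z_{[N-L,N-1]}\end{bmatrix},
\]
with columns numbered from zero.

\begin{definition}[\cite{Willems05,vanWaarde20}]
Sequences $z^{(1)},\ldots,z^{(r)}$ are \emph{collectively PE of order $L$} if
\[
\mathcal{H}_L(z)\coloneqq\begin{bmatrix}\mathscr{H}_L(z^{(1)})&\cdots&\mathscr{H}_L(z^{(r)})\end{bmatrix}
\]
has full row rank. For a single sequence, one omits ``collectively''.
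\end{definition}

Throughout, $L$, $n$ and $t$ are positive integers. For $w=(w_0,\ldots,w_{d-1})\in\R^d$, let $\phi(w)\in\R^{td}$ list the powers $w_i^s$, $i\in\Z_{[0,d-1]}$, $s\in\Z_{[1,t]}$, in a fixed order. Since the order does not affect ranks, we do not keep track of it.

\section{PE for LTI and Hammerstein systems}\label{sec_ham}
The results of \cite{ALM23} for basis functions of the input alone need no correction. For completeness we give a condensed form of their proofs, for which no novelty is claimed.

\begin{proposition}[{\cite[Thms.~2--4]{ALM23}}]
Let $\Psi:\R^m\to\R^r$ have linearly independent components, with $\Psi(0)=0$. Then there are $\lambda_1,\ldots,\lambda_r$ whose images under $\Psi$ form a basis of $\R^r$. For any such choice, let $u_{jL-1}=\lambda_j$, $j\in\Z_{[1,r]}$, and $u_k=0$ otherwise. If $N\geq(r+1)L-1$, then $\{\Psi(u_k)\}_{k=0}^{N-1}$ is PE of order $L$.
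\end{proposition}
\begin{proof}
No non-zero linear form vanishes on all values of $\Psi$, so these values contain a basis. For $j\in\Z_{[1,r]}$ and $\ell\in\Z_{[1,L]}$, column $jL-\ell$ of the Hankel matrix is $e_\ell\otimes\Psi(\lambda_j)$. These columns form a basis of $\R^{rL}$.
\end{proof}

The LTI case is $\Psi(u)=u$ and $\lambda_j=e_j$.

\section{PE for SISO flat systems}\label{sec_flat}
Consider a system
\begin{equation}\label{eq_sys}
x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),
\end{equation}
with $x_k\in\R^n$, $u_k,y_k\in\R$, $f(0,0)=0$ and $h(0)=0$. We need only the following part of the hypotheses of \cite[Sec.~V-A]{ALM23}.

\begin{assumption}\label{ass_flat}
Along every trajectory, $\xi_k\coloneqq y_{[k,k+n-1]}$ is a fixed function $T(x_k)$ of the state alone. The last entry $g(\delta)$ of $T(f(0,\delta))$ is an injective function of $\delta\in\R$.
\end{assumption}

In the setting of \cite{ALM23}, the first condition holds because the relative degree is $n$. The second is the invertibility, at $x_k=0$, of the map from $u_k$ to the synthetic input $v_k\coloneqq y_{k+n}$. We use this notation for all $k\geq-n$, so that $\xi_k=v_{[k-n,k-1]}$. The zero trajectory shows that $T(0)=0$ and $g(0)=0$.

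The $r=t(n+1)$ basis functions of \cite{ALM23} give the sequence
\begin{equation}\label{eq_basis}
\Theta_k\coloneqq\phi(\xi_k,u_k)=\phi(v_{k-n},\ldots,v_{k-1},u_k).
\end{equation}
Fix distinct non-zero amplitudes $\delta_1,\ldots,\delta_r$ and a waiting time $K\geq0$. Experiment $j\in\Z_{[1,r]}$ starts from $x_0=0$, applies
\begin{equation}\label{eq_input}
u^{(j)}_k=\begin{cases}\delta_j,&k=K+c_j,\\0,&\text{otherwise},\end{cases}
\end{equation}
and records $\{\Theta_k^{(j)}\}_{k=0}^{N_j-1}$. Here $c_j=n\lceil j/n\rceil-j$ for $j\leq tn$, and $c_j=n$ for $j>tn$. All that matters below is that $c_j$ takes each value in $\Z_{[0,n]}$ exactly $t$ times.

\subsection{The original statement}
In this notation, the statement under discussion reads as follows.

\begin{claim}[{\cite[Thm.~6]{ALM23}}]
For a SISO flat system and any $L\geq1$, if $K=L-1$ and $N_j\geq2L+n-1$, then $\rank\mathcal{H}_L(\Theta)=t(n+1)L$.
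\end{claim}

The obstacle is that consecutive samples of \eqref{eq_basis} can share entries. This is most pronounced for the \emph{delay chain}
\begin{equation}\label{eq_chain}
f(x,u)=(x_2,\ldots,x_n,u),\qquad h(x)=x_1.
\end{equation}
It is in Brunovsky form, with $v_k=u_k$, and so it meets all the hypotheses of \cite{ALM23}.

\begin{proposition}\label{prop_false}
For arbitrary inputs, the delay chain satisfies $\rank\mathcal{H}_L(\Theta)\leq t(L+n)$, and every system \eqref{eq_sys} satisfies $\rank\mathcal{H}_L(\Theta)\leq t(2L+n-1)$. Hence, for $L\geq2$, the Claim fails for the delay chain of any dimension, and for every flat system with $n\geq2$.
\end{proposition}
\begin{proof}
Each row of $\mathcal{H}_L(\Theta)$ records one of the $t$ powers of one of the $2L+n-1$ variables
\[
v_{k-n},\ldots,v_{k+L-2},\quad u_k,\ldots,u_{k+L-1},
\]
where $k$ is the column index within an experiment. For the delay chain, $v_{[k,k+L-2]}=u_{[k,k+L-2]}$, which leaves $L+n$ variables. The two bounds in the statement fall short of $t(n+1)L$ by $tn(L-1)$ and $t(n-1)(L-1)$, respectively.
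\end{proof}

Section~\ref{sec_ex} locates the faulty step in the original proof.

\subsection{Order one and the sharp rank bound}
\begin{lemma}\label{lem_roots}
Let $S\subset\R^d$. Suppose that, for each $i\in\Z_{[0,d-1]}$, there are $t$ vectors in $S$ whose first non-zero entries lie in position $i$ and are distinct. Then $\phi(S)$ spans $\R^{td}$.
\end{lemma}
\begin{proof}
Otherwise, a non-zero linear form vanishes on $\phi(S)$. That is,
\[
p_0(w_0)+\cdots+p_{d-1}(w_{d-1})=0\quad\text{for all }w\in S,
\]
for polynomials $p_i$ of degree at most $t$, not all zero, with $p_i(0)=0$. Let $p_i$ be the last non-zero one. On the $t$ vectors given for position $i$, the sum reduces to $p_i(w_i)$. So $p_i$ has $t$ roots besides $0$, which is too many.
\end{proof}

Suppose now that a single impulse $\delta$ is applied from rest at time $\tau$. Then $x_0=\cdots=x_\tau=0$ and $x_{\tau+1}=f(0,\delta)$. Setting $u_k=0$ for $k<0$, Assumption~\ref{ass_flat} therefore gives
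\begin{equation}\label{eq_onset}
u_k=v_k=0\ \ (k<\tau),\qquad u_\tau=\delta,\qquad v_\tau=g(\delta).
\end{equation}
Since $g$ is injective and $g(0)=0$, the numbers $g(\delta_j)$ are distinct and non-zero, as are the $\delta_j$. Nothing else about the dynamics will be used.

\begin{theorem}\label{thm_original}
Let Assumption~\ref{ass_flat} hold, and apply \eqref{eq_input} from rest with $K=L-1$ and $N_j\geq2L+n-1$. Then
\[
\rank\mathcal{H}_L(\Theta)\geq t(L+n),
\]
with equality for the delay chain. In particular, the Claim holds for $L=1$.
\end{theorem}
\begin{proof}
Take the $t$ experiments with $c_j=0$, whose impulses occur at time $L-1$. For $k\in\Z_{[0,L+n-1]}$, column $k$ of $\mathscr{H}_L(\Theta^{(j)})$ contains, in a fixed set of $t(L+n)$ rows, the vector $\phi(w)$ with
\[
w=(v_{k-n},\ldots,v_{k-1},u_k,\ldots,u_{k+L-1}).
\]
By \eqref{eq_onset}, the first non-zero entry of $w$ lies in position $i=L+n-1-k$. It is $g(\delta_j)$ if $i<n$, and $\delta_j$ otherwise. Every position occurs as $k$ varies, so these rows are independent by Lemma~\ref{lem_roots}. Equality for the delay chain follows from Proposition~\ref{prop_false}.
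\end{proof}

\begin{remark}
The proof uses only $t$ of the $t(n+1)$ experiments and only $t(L+n)$ columns. For $t=1$, the independent rows are those of the state-input rank condition in \cite[Cor.~2]{Willems05}. For larger $t$, their independence resembles the lifted excitation of \cite[Def.~3]{Shang24}, with the input lifted as well.
\end{remark}

\subsection{Arbitrary order}
The full rank in the Claim is recovered by retaining only samples of \eqref{eq_basis} whose time indices do not overlap. Non-overlapping blocks are familiar from Page matrices; see, e.g., \cite{Iannelli21}.

\begin{theorem}\label{thm_subsampled}
Let Assumption~\ref{ass_flat} hold, and apply \eqref{eq_input} from rest with $K=(n+1)(L-1)$ and $N_j\geq(n+1)(2L-1)$. Then the subsampled sequences
\[
z^{(j)}_k\coloneqq\Theta^{(j)}_{(n+1)k+n},\qquad k\in\Z_{[0,2L-2]},
\]
are collectively PE of order $L$, i.e., $\rank\mathcal{H}_L(z)=t(n+1)L$.
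\end{theorem}
\begin{proof}
Let $k\in\Z_{[0,L-1]}$. By \eqref{eq_basis}, column $k$ of $\mathscr{H}_L(z^{(j)})$ is $\phi(w)$, where $w\in\R^{(n+1)L}$ has the entries
\[
w_i=\begin{cases}u_{(n+1)k+i},&i\equiv n \pmod{n+1},\\ v_{(n+1)k+i},&\text{otherwise}.\end{cases}
\]
By \eqref{eq_onset}, its first non-zero entry lies in position $(n+1)(L-1-k)+c_j$. This entry is $\delta_j$ if $c_j=n$, and $g(\delta_j)$ otherwise. Every position thus arises from one $k$ and from $t$ experiments with the same $c_j$, so Lemma~\ref{lem_roots} applies.
\end{proof}

\begin{remark}
For $L\geq2$, no sampling period $q\in\Z_{[1,n]}$ works for all flat systems, whatever the inputs. Indeed, for the delay chain, $u_k=v_k$ is an entry of $\xi_{k+q}$, so the Hankel matrix of the subsampled data has repeated rows.
\end{remark}

\section{Example}\label{sec_ex}
Take $x_{k+1}=u_k$, $y_k=x_k$, with $n=t=1$, $L=2$ and amplitudes $\delta_1=a$, $\delta_2=b$. The original design applies $(0,a,0,0)$ and $(0,0,b,0)$. With the rows ordered as $u_k,y_k,u_{k+1},y_{k+1}$, it gives
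\[
\mathcal{H}_2(\Theta)=\left[\begin{array}{ccc|ccc}
0&a&0&0&0&b\\
0&0&a&0&0&0\\
a&0&0&0&b&0\\
0&a&0&0&0&b
\end{array}\right].
\]
The first and last rows agree, and the rank is $3=t(L+n)$ instead of $4$.

This example also refutes \cite[Thm.~5]{ALM23}, which is where the error enters. For a system that is locally reachable in $\mu$ steps, that theorem infers PE of order $L$ from invertibility of the matrix $W$ with columns $\Theta^{(j)}_{L+\mu-1}$. Its proof needs a block anti-triangular matrix with $W$ on the anti-diagonal, and hence needs the $L-1$ samples preceding time $L+\mu-1$ to vanish. However, the input may be active from time $L-1$ on. Here $\mu=1$ and $W=\begin{bsmallmatrix}0&b\\a&0\end{bsmallmatrix}$ is invertible, but $\Theta^{(1)}_1\neq0$.

Theorem~\ref{thm_subsampled} places the impulses at times $2$ and $3$ and retains the samples at times $1$, $3$ and $5$. The result is the invertible matrix
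\[
\mathcal{H}_2(z)=\left[\begin{array}{cc|cc}
0&0&0&b\\
0&a&0&0\\
0&0&b&0\\
a&0&0&0
\end{array}\right].
\]

\section{Conclusion}\label{sec_conc}
For SISO flat systems started at rest, the order-one guarantee of \cite{ALM23} follows from the first non-zero sample of the impulse response and a root count. This is the order used for the controller design in \cite[Sec.~VI]{ALM23}, which is therefore unaffected. At higher orders the original statement is false. The same root count gives the sharp guarantee $t(L+n)$ for the original data, and the full rank $t(n+1)L$ after delaying and subsampling. The latter does not supply the hypothesis of results that require PE of order $L\geq2$ for consecutive samples, such as \cite[Prop.~1]{Alsalti21}. For the basis functions \eqref{eq_basis} and $n\geq2$, no input can do so.

\end{document}
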